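# Optimal group testing designs for the joint distribution of several traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplex assay reports several traits for each pooled sample, so group testing can be used to estimate their joint distribution. Existing design theory for this problem chooses group sizes within a fixed protocol. In this paper, we optimize over all designs, allowing pools to overlap and to depend on earlier results. For every number of traits $d$, every joint distribution, every linear parameter and every testing budget, we determine the local minimax mean square error up to a factor polynomial in $d$. It is the value of a multi-phase sampling problem in which traits are read from the rarest to the most common, at explicit prices. Unknown misclassification rates bounded away from $1/2$ change the answer only by a constant factor. We also find the number of tests needed to estimate all $2^d$ cell probabilities to a given relative error without prior information. For two independent traits of prevalence $q$, estimating the co-infection probability takes order $q^{-2}$ tests without retesting, whatever the group sizes, while the optimal order is $q^{-1}$.

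## 1. Introduction

Pooling is very effective for estimating the prevalence $q$ of one rare trait. Individual testing needs about $1/(q\epsilon^2)$ tests to reach relative error $\epsilon$, whereas pools of size about $1/q$ need about $1/\epsilon^2$ (Thompson, 1962; Swallow, 1985). Retesting positive pools has been found to add little (Sobel and Elashoff, 1975; Chen and Swallow, 1990). In the finite population version of the problem, adaptive methods remove the need for a prior guess at a doubly logarithmic cost (Falahatgar et al., 2016; Bshouty et al., 2017).

Much less is known for several traits. Hughes-Oliver and Rosenberger (2000) and Li et al. (2017) derived $D$-optimal group sizes for disjoint pools. Hierarchical protocols have been developed for case identification (Tebbs et al., 2013; Hou et al., 2017), along with methods for estimating prevalences from their output (Warasi et al., 2016, 2023). Haber and Malinovsky (2018a) studied small sample estimation for two traits from disjoint pools. They left open both the treatment of misclassification and the construction of locally optimal designs for small samples. To our knowledge, the best precision attainable over all designs has not been determined, even in order of magnitude and for two traits.

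The covariance matrix of Haber and Malinovsky (2018a) shows why this matters. When the two traits are independent, their large sample variance for the co-infection probability $p_{11}$ from $n$ tests is at least $p_{00}p_{11}/n$ at every group size. This is essentially the variance under individual testing. Thus the standard design gains nothing from pooling for the parameter that describes how the traits occur together.

We solve the design problem, up to factors polynomial in $d$, for any number of traits and any dependence among them. Every group testing design is shown to be dominated by a multi-phase survey of individuals with certain prices (Theorem 2). Conversely, the precision of such a survey can be reproduced by pooled tests, even with unknown error rates (Theorem 3). Together these give the local minimax risk at every budget (Theorem 1). We then remove the need for prior information when the whole distribution is to be estimated (Theorem 4). Finally, we show that designs without retesting, and non-adaptive designs, lose unbounded factors (Theorem 5).

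Several of our tools are borrowed. Multi-phase sampling goes back to Neyman (1938), and our weighting is of the augmented inverse probability type of Robins et al. (1994). Lemma 1 is the noisy binary search of Feige et al. (1994), applied to the first positive individual as in Teo and Scarlett (2021). Bias is removed by the random truncation device of McLeish (2011) and Rhee and Glynn (2015). The duality between two-point bounds and the bias–variance tradeoff follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). All proofs are in Appendix A.

## 2. Statistical model

Individuals $u=1,2,\ldots$ have independent types $X^u\in\{0,1\}^d$ with common law $p$. All laws considered give positive mass to every type. We write $X$ for a generic type and $q_j=P(X_j=1)$ for the prevalence of trait $j$.

The true status of a finite pool $G$ is the coordinatewise maximum of $X^u$ over $u\in G$. Given all types and all earlier results, the result of testing $G$ is drawn from a distribution on $\{0,1\}^d$ that depends only on $|G|$ and the true status. Each coordinate is wrong with probability at most $\eta<1/2$. Errors may be asymmetric and correlated across traits, and perfect testing is included. Our lower bounds hold for every such assay, even if its error rates are known. Our designs use only $\eta$.

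A *design* selects pools one at a time, using earlier results and independent randomization, and stops after $\nu$ tests. An individual may enter any number of pools.

Prior information is represented by a reference law $p$ and the neighborhood
$$\mathcal B(p)=\{p' : |p'(x)-p(x)|\le p(x)/2\text{ for all }x\}.$$
For $f:\{0,1\}^d\to\mathbb R$ and $n>0$, the local minimax risk is
$$R_n(p,f)=\inf\ \sup_{p'\in\mathcal B(p)}E_{p'}\big(\hat\psi-E_{p'}f(X)\big)^2 .$$
The infimum is over all estimators $\hat\psi$ and all designs with $E_{p'}\nu\le n$ throughout $\mathcal B(p)$.

Below, $c$ and $C$ are positive absolute constants, and $C_\eta$ depends only on $\eta$. Their values may change between occurrences. By Hoeffding's inequality, the majority of $C_\eta t$ tests of one pool is wrong in a given coordinate with probability at most $4^{-t}$, for $t\ge1$.

## 3. Minimax estimation

### 3.1 The minimax risk

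Label the traits so that $q_1\le\cdots\le q_d$. For binary words, $a\preceq b$ means that $a$ is a prefix of $b$. We write $|a|$ for the length of $a$, $0^j$ for the word of $j$ zeros, and $x_{\le j}$ for the prefix of $x$ of length $j$. Sums over $a$ run over words with $0\le|a|<d$.

Put $\pi_a=P_p(X\succeq a)$ and $f_a=E_p[f(X)\mid X\succeq a]$, and define
$$\Delta_af(x)=\sum_{b\in\{a0,a1\}}(f_b-f_a)\,1\{x\succeq b\},\qquad v_a(f)=E_p(\Delta_af)^2 .$$
The maps $\Delta_a$ are mutually orthogonal projections in $L^2(p)$, and $f=E_pf+\sum_a\Delta_af$. In particular, $\sum_av_a(f)=\operatorname{Var}_pf$.

Consider a survey that examines individuals separately. It reads the traits of an individual in the order $1,2,\ldots$ and may stop at any point. Reading trait $j+1$ after a prefix $a$ of length $j$ has the price
$$\gamma_a=\begin{cases}q_{j+1},&a=0^j,\\ \log(q_{j+1}/q_j),&\text{otherwise.}\end{cases}\tag{1}$$
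The first price reflects the cost of screening in pools of size $1/q_{j+1}$. The second reflects the number of halvings needed before trait $j+1$ of a positive individual is no longer hidden by the rest of its pool.

**Definition 1.** An *allocation* is a family $N=(N_a)_{|a|<d}$ of positive numbers with $N_a\ge N_b$ whenever $a\preceq b$. Its cost is $\kappa(N)=\sum_a\gamma_a\pi_aN_a$. Set
$$V(f)=\inf_N\ \kappa(N)\sum_a\frac{v_a(f)}{N_a},\qquad K_n(f)=\inf_{g:\{0,1\}^d\to\mathbb R}\Big\{E_p|f-g|+\sqrt{V(g)/n}\Big\}.$$

Here $\pi_aN_a$ represents the expected number of readings made after the prefix $a$. Replacing $f$ by $g$ allows the prior information to be used for those parts of $f$ that are too expensive to estimate.

**Theorem 1 (Minimax risk).** *For all $d$, $p$, $f$ and $n>0$,*
$$c\,d^{-3}K_n(f)^2\le R_n(p,f)\le C_\eta\,d\,K_n(f)^2 .$$

The constants do not depend on $p$. The traits may therefore be arbitrarily rare, on different scales, and strongly dependent. The next result makes the formula explicit.

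**Corollary 1.** *For a word $b$, let $\Lambda_b=\sum_{a\preceq b,\,|a|<d}\gamma_a\pi_a$.*

*(a) We have $\sum_a\Lambda_av_a(f)\le V(f)\le2^d\sum_a\Lambda_av_a(f)$.*

*(b) Let the types $x$ and $x'$ differ only in trait $d$, with $p(x)\le p(x')$. If $f$ is the indicator of $x$, then $K_n(f)^2$ is within an absolute constant factor of $\min\{p(x)^2,\ p(x)\Lambda_x/n\}$.*

For two traits with $p_{11}\le p_{10}$, the minimax risk for $p_{11}$ is therefore of order
$$\min\Big\{p_{11}^2,\ \frac{p_{11}\,q_1\,[1+\log(q_2/q_1)]}{n}\Big\}.\tag{2}$$

### 3.2 An information bound for all designs

Let $\rho_a=\pi_{a1}/\pi_a$, and let $\rho'_a$ be the same quantity under $p'$. Write $D(p\|p')$ for the Kullback–Leibler divergence between the laws of a design's data, and $\mathrm{kl}$ for the divergence between Bernoulli laws.

**Theorem 2.** *For every design with $E_p\nu\le n$ there is an allocation $N$, possibly with zero entries, such that $\kappa(N)\le Cd^3n$ and*
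$$D(p\|p')\le\sum_aN_a\pi_a\,\mathrm{kl}(\rho_a,\rho'_a)$$
*for every $p'$ under which the design stops almost surely.*

The proof simulates the design by a survey. The set of individuals that the survey scans for trait $j$ has a short description, and so it cannot contain many carriers of much rarer traits. This produces the logarithms in (1).

### 3.3 A design attaining the bound

Call $\bar q_1\le\cdots\le\bar q_d$ in $(0,1]$ *working prevalences* if each is within a factor 32 of the true prevalence of its trait. We add a fictitious trait $d+1$ carried by everyone, with $q_{d+1}=\bar q_{d+1}=1$.

In a sequence of new individuals, let $U$ be the position of the first carrier of trait $i$. Its type $Z=X^U$ is called a *case* for trait $i$. It has the law of $X$ given $X_i=1$.

**Lemma 1.** *Let $i\le d$ and $L\ge1$, and divide the positive integers into $2^L$ consecutive intervals. With $C_\eta L$ tests one can name the interval containing $U$, with error probability at most $2^{-L}$ conditionally on all types.*

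**Lemma 2.** *Given working prevalences and $i\le d+1$, put*
$$r_j=\max\{1,\bar q_j/\bar q_i\},\qquad t_j=\lceil\log_4(100\,d\,r_j)\rceil .$$
*One can produce guesses $Y^1,Y^2,\ldots\in\{0,1\}^d$ of a case $Z$ for trait $i$, using at most $C_\eta t$ tests for the first $t$ guesses, such that*
$$P(Y^t_{\le j}\ne Z_{\le j}\mid Z)\le4^{t_j-t}\qquad(t\ge1,\ 1\le j\le d).\tag{3}$$

Isolating each case would cost about $\log(1/q_i)$ tests, which is too many. Stopping after a fixed smaller number of guesses creates false co-infections, which can outnumber the true ones. We instead demand more confirmation for a pattern the rarer it is. The average extra cost is then an entropy, which is at most of order $d$.

A *cut* is a set of nonempty words containing exactly one prefix $\ell(x)$ of each type $x$.

**Lemma 3.** *Let the true law be $p'\in\mathcal B(p)$, and use the prevalences of $p$ as working prevalences. Fix $i\le d+1$ and a cut, and let $\mu$ be the law of $X$ given $X_i=1$ under $p$. There is a design using at most $C_\eta(d+E_\mu\log r_{|\ell|})$ tests on average with the following property. For every function $F$ that depends on $x$ only through $\ell(x)$, it gives an estimator $\hat F$, linear in $F$, with*
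$$E_{p'}\hat F=E_{p'}[F(X)\mid X_i=1],\qquad E_{p'}\hat F^2\le C\,E_\mu F^2 .$$

**Lemma 4.** *Given working prevalences, $C_\eta$ tests on average give an unbiased estimator $\hat q_i$ of the true prevalence of trait $i$, with $E\hat q_i^2\le C(E\hat q_i)^2$.*

These estimators are combined in Algorithm 1.

---

**Algorithm 1.** Input: a reference law $p$, an allocation $N$ and a function $g$.

1. Let $s\in\{0,\ldots,d\}$ be the largest index with $\pi_{0^s}\ge1/2$. For $1\le i\le s$, put $e_i=0^{i-1}1$ and $N^{(i)}=N_{0^{i-1}}$. If $s<d$, also use the index $i=d+1$, with $e_{d+1}=0^s$ and $N^{(d+1)}=N_{0^s}$.

2. For each of these $i$, run a Poisson number of replicates, with mean $q_iN^{(i)}$. Each replicate uses new individuals and proceeds as follows.

   (a) Draw $\xi$ uniformly from $(0,N^{(i)})$.

   (b) For $x\succeq e_i$, let $\ell(x)$ be the shortest word $a$ with $e_i\preceq a\preceq x$ such that $|a|=d$ or $N_a\le\xi$. For other $x$, let $\ell(x)=x_{\le|e_i|}$.

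   (c) Apply Lemma 3 to this cut and to
   $$F(x)=(g_{e_i}-g_{0^s})1\{x\succeq e_i\}+\sum_{a\succeq e_i}\frac{N^{(i)}}{N_a}1\{N_a>\xi\}\,\Delta_ag(x).$$

   (d) Record $\hat q_i\hat F/(q_iN^{(i)})$, where $\hat q_i$ is an independent estimate from Lemma 4.

3. Return $\hat\psi(g)$, equal to $g_{0^s}$ plus the sum of all records.

---

**Theorem 3.** *For every $p'\in\mathcal B(p)$, Algorithm 1 satisfies*
$$E_{p'}\hat\psi(g)=E_{p'}g,\qquad\operatorname{Var}_{p'}\hat\psi(g)\le C\sum_a\frac{v_a(g)}{N_a},\qquad E_{p'}\nu\le C_\eta\,d\,\kappa(N).$$

The tests performed do not depend on $g$. One run therefore gives an exactly unbiased estimator of the whole multinomial parameter, although the sensitivities and specificities are unknown. Haber and Malinovsky (2018b) constructed unbiased estimators for known error rates. Like theirs, ours may leave the parameter space.

## 4. Estimation without prior information

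Fix $0<\epsilon\le1/8$. An estimate of the law is *accurate* if it has relative error at most $\epsilon$ in every one of the $2^d$ cells.

Let $i(x)$ be the first trait carried by $x$, with $i(0^d)=d+1$, and let $m_a=\min_{x\succeq a}p(x)$. Define $\Gamma(p)=\Gamma_0+\Gamma_1$, where
$$\Gamma_0=\max_x\frac{q_{i(x)}}{p(x)},\qquad\Gamma_1=\sum_{a\ne0^{|a|}}\frac{\pi_a}{m_a}\log\frac{q_{|a|+1}}{q_{|a|}} .$$

**Theorem 4.**

*(a) There are a design and an estimator, depending only on $d$, $\eta$ and $\epsilon$, such that for every $p$, with probability at least $0.9$, the estimate is accurate and*
$$\nu\le C_\eta d^3\Big(\frac{\Gamma(p)}{\epsilon^2}+\log\log\frac4{q_1}\Big).$$

*(b) Suppose that a design and an estimator give an accurate estimate with probability at least $0.9$ under every law in $\mathcal B(p)$. If $P_p(\nu\le n)\ge1/2$, then $n\ge c\,d^{-3}\,\Gamma(p)/\epsilon^2$.*

Thus one design competes, at every $p$, with all designs tailored to $\mathcal B(p)$. The additive term is the analogue of the iterated logarithm in the one-trait problem. For two traits, $\Gamma(p)$ is of order
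$$\frac1{p_{00}}+\frac{q_2}{p_{01}}+\frac{q_1[1+\log(q_2/q_1)]}{\min\{p_{10},p_{11}\}} .$$

## 5. Theoretical comparisons of designs

**Theorem 5.** *Let $d\ge2$, and let the traits be independent under the reference law $p$, with $q_d\le1/2$. Write $p_{\mathbf 0}$ and $p_{\mathbf 1}$ for the probabilities of carrying no trait and all traits. Consider the minimax risk over $\mathcal B(p)$, with budget $n$, for the probability of carrying all traits.*

*(a) Among designs that test no individual twice, with group sizes chosen adaptively, this risk is at least $c\min\{p_{\mathbf 1}^2,\ p_{\mathbf 0}p_{\mathbf 1}/n\}$.*

*(b) Let $d=2$. Among designs that choose all pools in advance, with arbitrary overlaps, this risk is at least $c\min\{p_{11}^2,\ q_2p_{11}/n\}$.*

When all prevalences equal $q$, Theorem 1 and Corollary 1 bound the unrestricted risk by $C_\eta d\,q\,p_{\mathbf 1}/n$. For fixed $d$, retesting therefore reduces the number of tests by a factor of order at least $1/q$. Table 1 summarizes the case of two traits.

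**Table 1.** Order of the number of tests needed to estimate $p_{11}$ with small relative root mean square error $\epsilon$, around independence.

| Designs | General prevalences | $q_1=q_2=q$ |
|---|---|---|
| No retesting | at least $\dfrac{1}{q_1q_2\epsilon^2}$ | at least $\dfrac1{q^2\epsilon^2}$ |
| Non-adaptive | at least $\dfrac1{q_1\epsilon^2}$ | at least $\dfrac1{q\epsilon^2}$ |
| All designs | $\dfrac{1+\log(q_2/q_1)}{q_2\epsilon^2}$ | $\dfrac1{q\epsilon^2}$ |

## 6. Discussion

We have characterized the precision of multiplex group testing through a multi-phase sampling problem. The resulting rule is to search for carriers of each trait, to read their other traits in order of increasing prevalence, and to confirm only rare patterns thoroughly. No choice of group size for disjoint pools can replace this follow-up.

The results determine orders of magnitude and do not give sharp constants. The two sides of Theorem 1 differ by a factor of order $d^4$, in a model with $2^d-1$ parameters. We have not tuned the designs and make no numerical claim at any particular prevalence.

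Only tests are counted in our model. The lower bounds remain valid under limits on pool size, on the number of stages or on the number of specimens, but they may then no longer be attainable. Finding the optimal designs under such limits, or under dilution strong enough to violate $\eta<1/2$, remains open.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

Collect the randomization of the design and the noise of the assay in a seed $\omega$, independent of the types. Given $\omega$, the pool $G_t$ and the decision whether to perform test $t$ are functions of the earlier true statuses $y_1,\ldots,y_{t-1}$.

*The survey.* For each trait $j$, put $k_j=\lceil2/q_j\rceil$ and maintain a set $S_j$, initially empty. At test $t$, list $G_t\setminus S_j$ in increasing order and split it into consecutive blocks of size $k_j$, the last possibly shorter. Read trait $j$ for one whole block at a time, adding the block to $S_j$. Stop when a block contains a carrier of trait $j$, or when no block remains.

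In either event, coordinate $j$ of $y_t$ is now known. Before reading trait $j$ of an individual, the survey reads any of its traits $1,\ldots,j-1$ that are still unread. These preliminary readings do not enlarge the other sets $S_l$. No value is read twice. The seed and the readings determine all data of the design.

*A coding inequality.* Fix $j$, and let $S_j$ now denote the final set. Let $z_t$ be the number of blocks scanned for trait $j$ at test $t$ other than the last one scanned, with $z_t=0$ if none is scanned. Put $z=\sum_tz_t$.

Given $\omega$, the record $\sigma=((y_t,z_t))_{t\le\nu}$ determines all the scanned blocks, by induction on $t$. The possible finite records form a prefix-free set. The weights $2^{-d-z'-1}$ on pairs $(y,z')\in\{0,1\}^d\times\{0,1,\ldots\}$ sum to one. Kraft's inequality therefore gives
$$\sum_\sigma e^{-\Theta(\sigma)}\le1,\qquad\Theta=((d+1)\nu+z)\log2 .$$
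Suppose that a random variable $A$ satisfies
$$E_p[e^A1\{\sigma=\sigma_0\}\mid\omega]\le1\quad\text{for every record }\sigma_0.\tag{4}$$
Then $E_pe^{A-\Theta}\le1$, and hence $E_p(A-\Theta)\le0$.

A record specifies $k_jz$ distinct individuals who lack trait $j$. Its conditional probability is thus at most $(1-q_j)^{k_jz}\le e^{-2z}$, so (4) holds for $A=2z$. It follows that $E_pz\le(d+1)n$. Since $|S_j|\le k_j(z+\nu)$,
$$E_p\Theta\le Cdn,\qquad q_jE_p|S_j|\le3(d+2)n.\tag{5}$$

Next, let $\lambda_j(x)=\log(q_j/q_{i(x)})$ if the first trait $i(x)$ carried by $x$ is less than $j$, and let $\lambda_j(x)=0$ otherwise. Then
$$E_pe^{\lambda_j(X)}\le1+\sum_{i<j}q_i\frac{q_j}{q_i}\le e^{dq_j}.$$
Take $A=\sum_{u\in S_j}(\lambda_j(X^u)-dq_j)$. Given $\omega$, on the event $\{\sigma=\sigma_0\}$ this sum is over a fixed set. Dropping the indicator and using independence proves (4). Together with (5), this gives
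$$E_p\sum_{u\in S_j}\big(dq_j+\lambda_j(X^u)\big)\le Cd^2n.\tag{6}$$

*The allocation.* Let $M_a$ be the number of readings made after the prefix $a$, and put $N_a=E_pM_a/\pi_a$. If $j$ is the last trait read for individual $u$, then $u\in S_j$. By (1), the readings of this individual have total price at most $dq_j+\lambda_j(X^u)$. Summing (6) over $j$ gives $\kappa(N)\le Cd^3n$.

Given the seed and the earlier readings, a reading after the prefix $a$ is Bernoulli with parameter $\rho_a$. For $b\in\{a0,a1\}$, the expected number of individuals found to have prefix $b$ is therefore $N_a\pi_b$. When $|b|<d$ this is at least $E_pM_b$, so $N_a\ge N_b$.

The log-likelihood ratio of the survey has one bounded term for each reading, with conditional mean $\mathrm{kl}(\rho_a,\rho'_a)$. The number of readings has finite mean by (5). The divergence for the survey is thus $\sum_aE_pM_a\,\mathrm{kl}(\rho_a,\rho'_a)$. The data processing inequality completes the proof. ∎

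### A.2 Proof of Lemma 1

Testing the pool $\{1,\ldots,m\}$ for trait $i$ asks whether $U\le m$. Form a binary tree of depth $L$ whose leaves are the intervals, and attach to each leaf an infinite path of copies of it. The range of a vertex is the union of the intervals at or below it.

Start at the root and take $2L$ steps. At each step, ask whether $U$ lies in the current range, taking the answer at the root to be yes. If not, move to the parent. If so, move to the child whose range contains $U$, asking one more question if needed. Repeating each question $C_\eta$ times makes the conditional probability of a wrong step at most $2^{-6}$.

Consider the distance to the vertex of depth $2L$ whose range contains $U$. It starts at $2L$, falls by one at a correct step, and rises by at most one at a wrong step. If at most $L/2$ steps are wrong, the final distance is at most $L$, so the walk ends at the correct leaf or a copy of it. More than $L/2$ steps are wrong with probability at most $2^{2L}2^{-3L}=2^{-L}$. ∎

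### A.3 Proof of Lemma 2

It suffices to construct, for each $t$, one guess satisfying (3) with $C_\eta t$ tests. We then run this construction on the same sequence of individuals with parameters $1,2,4,\ldots$, and take $Y^t$ from the run with parameter $2^{\lceil\log_2t\rceil}$.

For $i=d+1$, test the first individual repeatedly and take majorities. Let $i\le d$, and let $q_m$ denote true prevalences in this proof. Put $w=\lceil4^{-t}/\bar q_i\rceil$. Apply Lemma 1 with $16^t$ intervals, all but the last of length $w$. Pool the first $w$ members of the named interval, test this pool $C_\eta t$ times, and take coordinatewise majorities.

An error in the first $j$ coordinates has four possible sources.

1. The event $U>16^tw$ has probability at most $\exp(-4^t/32)\le32\cdot4^{-t}$.
2. The search fails with probability at most $4^{-t}$.
3. Some majority is wrong with probability at most $d\,4^{-t}$.
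4. Another individual within distance $w-1$ of $U$ carries a trait $m\le j$.

For the last event, let $l\ge1$. Individual $U+l$ carries trait $m$ with probability $q_m$. Individual $U-l$ exists and carries it with probability $(1-q_i)^lP(X_m=1\mid X_i=0)\le q_m$. The event therefore has probability at most
$$2(w-1)\sum_{m\le j}q_m\le64\,d\,r_j4^{-t}.$$
All four bounds hold conditionally on $Z$, because $Z$ is independent of $U$ and of the other individuals' types. Their sum is at most $100\,d\,r_j4^{-t}$. ∎

### A.4 Proof of Lemma 3

Probabilities are under $p'$. The law of the case $Z$ is at most $3\mu$. For a word $b$ in the cut, put
$$\mu_b=\mu(\ell=b),\qquad\tau_b=t_{|b|}+\lceil\log_4(1/\mu_b)\rceil,$$
with $\tau_b=\infty$ if $\mu_b=0$. For $l\ge0$, define
$$T_l=\min\{t:t\ge\tau_{\ell(Y^t)}+l\},\qquad F_l=F(Y^{T_l}).$$
The times $T_l$ are nondecreasing in $l$.

If $T_l>\tau_{\ell(Z)}+l+k$, then the guess at time $\tau_{\ell(Z)}+l+k$ is wrong in its first $|\ell(Z)|$ coordinates. By (3), this has conditional probability at most $4^{-k}$. The entropy of $(\mu_b)$ is at most $d\log2$, so
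$$ET_l\le3\sum_b\mu_b\tau_b+l+2\le C(d+E_\mu\log r_{|\ell|})+l.\tag{7}$$

If $\ell(Y^{T_l})=b\ne\ell(Z)$, then some guess at a time $t\ge\tau_b+l$ is wrong in its first $|b|$ coordinates. Summing (3) over these times gives
$$P(\ell(Y^{T_l})=b\mid Z)\le\tfrac43\mu_b4^{-l}\qquad(b\ne\ell(Z)).$$
Consequently,
$$E(F_l-F(Z))^2\le\tfrac83\,4^{-l}\big(E_\mu F^2+EF(Z)^2\big)\le11\cdot4^{-l}E_\mu F^2.\tag{8}$$

Draw $W$ independently with $P(W=l)=2^{-l}$ for $l\ge1$. Generate guesses up to time $T_W$, and put
$$\hat F=F_0+2^W(F_W-F_{W-1}).$$
By (8), the series for $E\hat F$ converges absolutely and telescopes to $EF(Z)$. Also,
$$E\hat F^2\le2EF_0^2+2\sum_{l\ge1}2^lE(F_l-F_{l-1})^2\le C\,E_\mu F^2 .$$
The bound on the number of tests follows from (7) and $EW=2$. ∎

### A.5 Proof of Lemma 4

For $i=d+1$, take $\hat q_i=1$. Otherwise, let $q$ be the true prevalence and put $k=\max\{1,\lfloor1/(256\bar q_i)\rfloor\}$, so that $1/k\le Cq$. Let $y$ be the true status for trait $i$ of a new pool of size $k$. Its mean is $\theta=1-(1-q)^k$.

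Let $y_l$ be a majority of $C_\eta(l+1)$ tests of this pool, wrong with probability at most $4^{-l}/96$. With $W$ as in A.4, put $\hat y=y_0+2^W(y_W-y_{W-1})$. The same calculation gives $E[\hat y\mid y]=y$ and $E(\hat y-y)^2\le1/8$. Computing $\hat y$ takes $C_\eta$ tests on average.

If $k=1$, take $\hat q_i=\hat y$. If $k>1$, then $\theta\le kq\le1/8$, so $E\hat y^2\le1/4$. The binomial series gives
$$q=1-(1-\theta)^{1/k}=\sum_{l\ge1}\beta_l\theta^l,\qquad0\le\beta_l\le1/k .$$
With a new copy of $W$ and independent copies of $\hat y$, take $\hat q_i=2^W\beta_W\hat y_1\cdots\hat y_W$. This estimator is unbiased and uses two copies on average. Its second moment is at most $k^{-2}\sum_{l\ge1}2^l4^{-l}=k^{-2}$. ∎

### A.6 Proof of Theorem 3

Subtracting a constant, assume $g_{0^s}=0$. Fix an index $i$ used by the algorithm, and write $e=e_i$. By monotonicity of $N$, a word $a$ with $e\preceq a\prec x$ satisfies $N_a>\xi$ exactly when $a\prec\ell(x)$. Hence $F$ depends only on $\ell(x)$, and Lemma 3 applies.

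*Mean.* Averaging over $\xi$ and telescoping gives $E_\xi F(x)=g(x)1\{x\succeq e\}$ for every $x$. Thus $\hat q_i\hat F$ has mean $E_{p'}[g(X)1\{X\succeq e\}]$, and so does the sum of the records for $i$. The sets $\{x\succeq e_i\}$ partition the types, except that $0^d$ is omitted when $s=d$. In that case $g(0^d)=0$. This proves unbiasedness.

*Variance.* Orthogonality gives
$$E_\xi E_\mu F^2=\frac1{q_i}\Big(\pi_eg_e^2+N^{(i)}\sum_{a\succeq e}\frac{v_a(g)}{N_a}\Big).$$
By Lemmas 3 and 4, the Poisson sum of the records for $i$ has variance
$$\frac{E_{p'}(\hat q_i\hat F)^2}{q_iN^{(i)}}\le C\Big(\frac{\pi_eg_e^2}{N^{(i)}}+\sum_{a\succeq e}\frac{v_a(g)}{N_a}\Big).$$
The sums for different $i$ are independent. It remains to bound the first terms on the right, of which the one for $i=d+1$ vanishes.

Let $\phi$ equal $g_{e_i}$ on $\{x\succeq e_i\}$ for $i\le s$, and zero on $\{x\succeq0^s\}$. Fix $1\le r\le s$. Conditionally on $X\succeq0^{r-1}$, the function $\phi$ vanishes with probability at least $1/2$. By the Cauchy–Schwarz inequality, its conditional second moment is at most twice its conditional variance. That is,
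$$\sum_{i=r}^s\pi_{e_i}g_{e_i}^2\le2\sum_{i=r}^sv_{0^{i-1}}(g).$$
Since $1/N_{0^{i-1}}$ is nondecreasing in $i$, summation by parts gives
$$\sum_{i\le s}\frac{\pi_{e_i}g_{e_i}^2}{N_{0^{i-1}}}\le2\sum_{i\le s}\frac{v_{0^{i-1}}(g)}{N_{0^{i-1}}},$$
which proves the variance bound.

*Number of tests.* For $i\le s$, we have $\log r_{|\ell(x)|}=\sum_{e\preceq a\prec x}\gamma_a1\{N_a>\xi\}$. The replicates for $i$ therefore use on average at most
$$C_\eta\Big(d\,q_iN^{(i)}+\sum_{a\succeq e}\gamma_a\pi_aN_a\Big)$$
tests. Here $q_iN^{(i)}\le2\gamma_a\pi_aN_a$ for $a=0^{i-1}$, so these bounds sum to at most $C_\eta d\,\kappa(N)$.

If $s<d$, the index $d+1$ uses at most $C_\eta dN_{0^s}$ tests on average. Since $\pi_{0^{s+1}}<1/2$, we have $q_1+\cdots+q_{s+1}>1/2$, and so
$$\sum_{j\le s+1}\pi_{0^{j-1}}q_j\ge\tfrac14.\tag{9}$$
By monotonicity, $N_{0^s}\le4\kappa(N)$. ∎

### A.7 Proof of Theorem 1

*Upper bound.* Fix $g$ and $N$, and rescale $N$ so that the bound on $E_{p'}\nu$ in Theorem 3 equals $n$. On $\mathcal B(p)$, the estimator $\hat\psi(g)+E_p(f-g)$ has absolute bias at most $E_p|f-g|/2$. Its variance is at most
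$$\frac{C_\eta d}{n}\,\kappa(N)\sum_a\frac{v_a(g)}{N_a}.$$
Take the infimum over $N$ and $g$.

*Lower bound.* Rescaling $N$ shows that
$$2\sqrt{V(g)}=\inf_N\Big\{\kappa(N)+\sum_av_a(g)/N_a\Big\}.$$
The expression in braces is jointly convex in $(g,N)$, and allocations form a convex cone. Thus $\sqrt V$ is convex. It is also absolutely homogeneous, so both $\sqrt V$ and $K_n$ are seminorms. By the Hahn–Banach theorem, there is a function $h$ with
$$E_p[fh]=K_n(f),\qquad|E_p[gh]|\le K_n(g)\le\min\Big\{E_p|g|,\sqrt{V(g)/n}\Big\}\quad\text{for all }g.$$
Taking $g$ to be an indicator or a constant shows that $|h|\le1$ and $E_ph=0$.

For an allocation $N$, put $S=\sum_aN_av_a(h)$ and $g=\sum_aN_a\Delta_ah$. Then $E_p[gh]=S$ and $V(g)\le\kappa(N)S$. Hence
$$\sum_aN_av_a(h)\le\kappa(N)/n.\tag{10}$$
By continuity, (10) also holds when $N$ has zero entries.

For $0<t\le1/2$, the law $p'=p(1+th)$ belongs to $\mathcal B(p)$ and has $\pi'_a=\pi_a(1+th_a)$. Bounding the divergence by the chi-square distance gives
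$$\pi_a\,\mathrm{kl}(\rho_a,\rho'_a)\le\sum_{b\in\{a0,a1\}}\frac{\pi_b\,t^2(h_b-h_a)^2}{(1+th_a)(1+th_b)}\le4t^2v_a(h).$$
By Theorem 2 and (10), every design within the budget has $D(p\|p')\le Cd^3t^2$. Choose $t=cd^{-3/2}$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance between the two laws of the data is at most $1/2$. The two parameter values differ by $tK_n(f)$, so Le Cam's two-point bound gives a maximum risk of at least $t^2K_n(f)^2/16$. ∎

### A.8 Proof of Corollary 1

(a) Monotonicity gives $\kappa(N)\ge\Lambda_aN_a$ for every $a$, which proves the lower bound. The allocation $N_a=1/\Lambda_a$ has cost at most $2^d$, which proves the upper bound.

(b) Only prefixes of $x$ have $v_a(f)\ne0$, and $\sum_av_a(f)\le p(x)$. Take $N_a=1$ on these prefixes and let the other entries tend to zero. This gives $V(f)\le p(x)\Lambda_x$, and the choices $g=0$ and $g=f$ prove the upper bound.

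Conversely, suppose that $E_p|f-g|\le p(x)/4$. Then $g(x)\ge3/4$ and $g(x')\le1/4$. For $a=x_{\le d-1}$, it follows that
$$v_a(g)=\frac{p(x)p(x')}{p(x)+p(x')}\,(g(x)-g(x'))^2\ge\frac{p(x)}8 .$$
By (a), $V(g)\ge p(x)\Lambda_x/8$. ∎

### A.9 A lemma for Theorem 4

**Lemma 5.**

*(a) The allocation $N^*_a=1/m_a$ satisfies $\Gamma(p)/4\le\kappa(N^*)\le d\,\Gamma_0+\Gamma_1$.*

*(b) Let each $\bar q_j\in(0,1]$ be within a factor 32 of $q_j$. Define $\bar\Gamma_0$ and $\bar\Gamma_1$ by using $\bar q$ in place of $q$, with the traits reordered accordingly. Then $\bar\Gamma_0\le32\Gamma_0$ and $\bar\Gamma_1\le\Gamma_1+Cd\,\Gamma_0$.*

*Proof.* (a) We have $\kappa(N^*)=S+\Gamma_1$, where
$$S=\sum_{j\le d}\frac{\pi_{0^{j-1}}q_j}{m_{0^{j-1}}}.$$
Each term of $S$ is at most $\Gamma_0$. To show that $\Gamma_0\le4S$, fix $x$ and put $i=i(x)$.

If $i\le d$ and $\pi_{0^{i-1}}\ge1/2$, the term $j=i$ is at least $q_i/(2p(x))$. If $\pi_{0^{i-1}}<1/2$, then (9) gives $S\ge1/(4p(x))$. In the remaining case, $x=0^d$ and $1/p(x)\le2\le2S$, because the first term of $S$ is at least one.

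(b) Let $q(x)$ and $\bar q(x)$ be the smallest values of $q_j$ and $\bar q_j$ over the traits carried by $x$, including trait $d+1$. They are within a factor 32 of each other, which proves the first claim.

Put $J(z)=\{j\le d:q_j\le z\}$ and $m(x,J)=\min\{p(y):y_j=x_j\text{ for all }j\in J\}$. Then
$$\Gamma_1=\sum_{x\ne0^d}p(x)\int_{q(x)}^{\max_{j\le d}q_j}\frac{dz}{z\,m(x,J(z))},$$
and the same formula holds with bars. We have $\bar J(z)\supseteq J(z/32)$, and $m(x,J)$ increases with $J$. Hence the ranges $z\ge32q(x)$ contribute at most $\Gamma_1$ to $\bar\Gamma_1$.

The remaining range for each $x$ has logarithmic length at most $\log1024$. Let $A_j$ be the set of types whose first trait in the new order is $j$. For $x\in A_j$ and $z\ge\bar q(x)$, we have $m(x,\bar J(z))\ge\min_{A_j}p$. Moreover,
$$\frac{p(A_j)}{\min_{A_j}p}\le\frac{32\bar q_j}{\min_{A_j}p}\le32\bar\Gamma_0 .$$
Summing over $j$ completes the proof. ∎

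### A.10 Proof of Theorem 4

**Part (a).** The design has three steps, each using new individuals. Each step is analyzed conditionally on the success of the earlier ones. Write $\Gamma=\Gamma(p)$.

*Step 1: working prevalences.* For trait $j$, let $U$ be the position of the first carrier and put $H=\lceil\log_2U\rceil$. With probability at least $0.9$, we have $1/(32q_j)\le U\le16/q_j$, and then $2^{-H}$ is within a factor 32 of $q_j$.

To find $H$, apply Lemma 1 with $L=L_0,2L_0,4L_0,\ldots$ to the intervals
$$\{H=0\},\ \ldots,\ \{H=2^L-2\},\ \{H\ge2^L-1\}.$$
Stop when the answer is not the last interval. All these searches are correct with probability at least $1-2^{1-L_0}$, and they then use at most $C_\eta(L_0+\log(H+2))$ tests. By Jensen's inequality, $E\log(H+2)\le C\log\log(4/q_1)$.

Let $\bar q_j$ be the median of $Cd$ independent values of $2^{-H}$, and take $L_0$ to be a large enough multiple of $d$. With probability at least $0.98$, all searches are correct and every $\bar q_j$ is within a factor 32 of $q_j$. On this event, the number of tests is bounded by a variable with mean at most $C_\eta d^3\log\log(4/q_1)$. Now relabel the traits in increasing order of $\bar q_j$.

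*Step 2: a reference law.* For each $i\le d+1$, let $A_i=\{x:i(x)=i\}$, and put $\mu_x=p(x)/q_i$ for $x\in A_i$. Let $\tau=\lceil\log_4(400d)\rceil$, and let $B$ be a large multiple of $d$. We process independent cases $Z_1,Z_2,\ldots$ for trait $i$. A type in $A_i$ is *open* until it has been recorded $B$ times.

For case $k$, generate the guesses of Lemma 2 up to time $T_k=t_d+\tau+\lceil\log_2k\rceil$. Discard the case as soon as there are $j$ and $t\ge t_j+\tau$ such that $Y^t_{\le j}$ is not a prefix of an open type. If the case is not discarded, record $Y^{T_k}$. Stop when no type is open, and let $k_x$ be the index of the case that closes $x$.

For the analysis, imagine that all guesses for all cases have been generated in advance. Call a case *clean* if $Y^t_{\le j}=Z_{\le j}$ for all $j$ and all $t\ge t_j+\tau$. By (3), a case is clean with probability at least $0.99$ given its type. A clean case of an open type is always recorded correctly. Each of the following events has probability at least $0.99$.

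1. For all $i$ and $k$, the guess at time $T_k$ equals $Z_k$. This follows from $(d+1)4^{-\tau}\sum_kk^{-2}<0.01$.
2. For all $i$ and $x\in A_i$, fewer than $B$ of the first $\lfloor0.95B/\mu_x\rfloor$ cases have type $x$, and at least $B$ of the first $\lfloor1.05B/\mu_x\rfloor$ cases are clean and have type $x$. By Chernoff's inequality, this fails with probability at most $2^{d+1}e^{-cB}$.

On these events, $0.95\le k_x\mu_x/B\le1.05$ for all $x$.

Next, average $Cd$ copies of the estimator in Lemma 4 for each trait. By Chebyshev's inequality, with probability at least $0.99$ every average $\tilde q_i$ is within $5\%$ of $q_i$. Let $\tilde p(x)$ be proportional to $\tilde q_{i(x)}B/k_x$. Then $0.8\le p/\tilde p\le1.25$, so $p\in\mathcal B(\tilde p)$.

We now bound the cost of this step. On the two events above, the types open at case $k$ belong to the nonrandom set
$$O_k=\{x\in A_i:k\le2B/\mu_x\}.$$
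Enlarging the open set can only prolong a case. It therefore suffices to bound the expected number of guesses when $O_k$ is used as the open set, for $k\le M=\max_{x\in A_i}2B/\mu_x$. Lemma 5(b) gives $M\le Cd\,\Gamma$.

For a case $Z$, let $j$ be the least index such that $Z_{\le j}$ is not a prefix of a member of $O_k$, with $j=d$ if $Z\in O_k$. By (3), the conditional expected number of guesses is at most
$$C(d+\log r_j)+1\{Z\in O_k\}\lceil\log_2k\rceil .$$
The terms $Cd$ contribute at most $Cd^3\Gamma$ over all $i$ and $k$.

The quantity $\log r_j$ is the sum of $\log(\bar q_{l+1}/\bar q_l)$ over $i\le l<j$. The term for $l$ occurs only if $Z_{\le l}$ is a word $a\succeq0^{i-1}1$ with $k\le2Bq_i/m_a$. Such a word has probability $\pi_a/q_i$. These terms therefore contribute at most $CB\bar\Gamma_1\le Cd^2\Gamma$ in total.

For each $i$, the last terms contribute at most
$$2B\sum_{x\in A_i}\log_2\frac{4B}{\mu_x}\le M\sum_{x\in A_i}\mu_x\log_2\frac{4B}{\mu_x}\le CMd,$$
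again by the entropy bound. The averages $\tilde q_i$ need $C_\eta d^2$ tests on average. On the two events, the number of tests in Step 2 is thus bounded by a variable with mean at most $C_\eta d^3\Gamma$.

*Step 3: the estimate.* Run Algorithm 1 with reference law $\tilde p$, ordering the traits by their prevalences under $\tilde p$. Use the allocation $A\epsilon^{-2}N^*$, where $N^*$ is computed from $\tilde p$ and $A$ is a large constant. Since $\tilde p$ and $p$ agree within a constant factor, Lemma 5 bounds the cost of this allocation by $Cd\,\Gamma/\epsilon^2$.

For the indicator of $x$, only prefixes of $x$ enter the variance bound of Theorem 3. The estimate of $p(x)$ is therefore unbiased, with variance at most
$$C\epsilon^2\tilde p(x)^2/A\le\epsilon^2p(x)^2/4 .$$
The cellwise median of $Cd$ independent runs is accurate with probability at least $0.99$. These runs use at most $C_\eta d^3\Gamma/\epsilon^2$ tests on average.

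Finally, apply Markov's inequality at level $0.01$ to each of the three cost bounds. The total failure probability is at most $0.09$.

**Part (b).** Stop the design after at most $n$ tests, and let $N$ be the allocation from Theorem 2. Fix $a$ of length $d-1$, with extensions $x$ and $x'$ such that $p(x)=m_a$. Obtain $p'\in\mathcal B(p)$ by moving mass $4\epsilon m_a$ from $x'$ to $x$. This changes only $\rho_a$, and the chi-square bound gives
$$\pi_a\,\mathrm{kl}(\rho_a,\rho'_a)\le48\epsilon^2m_a .$$

No estimate is accurate for both laws, since $(1-\epsilon)(1+4\epsilon)>1+\epsilon$. Consider the event that the original design stops within $n$ tests with an estimate accurate for $p$. It has probability at least $0.4$ under $p$ and at most $0.1$ under $p'$. Hence $D(p\|p')\ge c$, and so $N_a\ge c/(\epsilon^2m_a)$.

Monotonicity extends this inequality to all shorter words. By Lemma 5(a),
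$$Cd^3n\ge\kappa(N)\ge c\,\epsilon^{-2}\kappa(N^*)\ge c\,\Gamma(p)/\epsilon^2 .\qquad∎$$

### A.11 Proof of Theorem 5

(a) For $0<\delta\le p_{\mathbf 1}/2$, let $p'(x)=p(x)-\delta(-1)^{x_1+\cdots+x_d}$. Since $p_{\mathbf 1}$ is the smallest cell probability, $p'\in\mathcal B(p)$.

Let $\theta$ and $\theta'$ be the laws of the true status of a new pool of size $k$ under $p$ and $p'$. Every proper subset of the traits has the same law under $p$ and $p'$. By inclusion–exclusion, for every $y$,
$$|\theta'(y)-\theta(y)|=p_{\mathbf 0}^k-(p_{\mathbf 0}-\delta)^k\le k\delta p_{\mathbf 0}^{k-1}.$$
Using independence and $1-(1-q)^k\ge kq(1-q)^{k-1}$, we obtain
$$\sum_y\frac{(\theta'(y)-\theta(y))^2}{\theta(y)}\le\frac{k^2\delta^2p_{\mathbf 0}^{2k-2}}{\prod_j(1-q_j)^k[1-(1-q_j)^k]}\le\frac{k^{2-d}\delta^2}{p_{\mathbf 0}p_{\mathbf 1}} .$$
Each test uses new individuals, and assay errors cannot increase divergence. The chain rule thus gives $D(p'\|p)\le n\delta^2/(p_{\mathbf 0}p_{\mathbf 1})$. Apply the two-point bound with
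$$\delta^2=\min\{p_{\mathbf 1}^2/4,\ p_{\mathbf 0}p_{\mathbf 1}/(2n)\}.$$

(b) For a non-adaptive design, the set $S_2$ in A.1 depends only on the seed and on the values of trait 2. Under $p$, it is independent of the values of trait 1. For the word $a=1$, this gives $E_pM_a=q_1E_p|S_2|$, and so $N_a\le12n/q_2$ by (5).

Obtain $p'$ by moving mass $\delta\le p_{11}/2$ from the type $10$ to the type $11$. As in A.10,
$$D(p\|p')\le\frac{3N_a\delta^2}{p_{11}}\le\frac{36\,n\delta^2}{q_2p_{11}} .$$
Apply the two-point bound with $\delta^2=\min\{p_{11}^2/4,\ q_2p_{11}/(72n)\}$. ∎
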